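# THE UNIFORM GRID IS OPTIMAL UP TO AN ABSOLUTE CONSTANT FOR PASSIVE MAXIMIZATION OF PERIODIC GAUSSIAN PROCESSES WITH DECREASING SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A passive algorithm for global optimization fixes its observation sites in advance. We compare such algorithms by their mean error when the objective is a continuous stationary Gaussian process on the circle. In general, equally spaced sites can be worse than the best sites by an arbitrarily large factor. We prove that this cannot happen if the variances of the Fourier coefficients are nonincreasing. For every such process and every number of observations, the error of the uniform grid is at most an absolute constant times that of the best passive algorithm. Under an additional polynomial decay condition on the variances, we determine the order of the minimal error and show that random search attains it as well.

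## 1 INTRODUCTION

Suppose that the maximum of a random function is to be approximated by the largest of $n$ values, taken at sites chosen beforehand. Calvin (1994) compared equally spaced and independent uniform sites, and raised the question of the best sites for a stationary Gaussian process on the circle. He showed by an example that stationarity does not make the uniform grid optimal.

We answer this question, up to an absolute constant, for all continuous processes whose spectrum $p_1,p_2,\dots$ is nonincreasing. Theorem 1 states that no passive algorithm, even one designed for the given spectrum, improves on the grid by more than a fixed factor. The factor does not depend on $n$, on the smoothness, or on the correlation length. The class contains the periodic Matérn and squared exponential processes with all parameter values, random trigonometric polynomials with flat spectrum, and processes that satisfy no Hölder condition.

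Theorem 2 adds a polynomial decay condition and shows that the minimal error then has order
$$\Big(n^{-4}\sum_{j\le n}j^4p_j+\sum_{j>n}p_j\Big)^{1/2}.$$

Earlier results concern particular local structures.

- For Brownian motion, Ritter (1990) proved that the grid attains the optimal order $n^{-1/2}$. Asmussen, Glynn and Pitman (1995) found its limiting error, and Al-Mharmah and Calvin (1996) optimized the density of independent sites.
- For fractional Brownian motion of index $H$, Borovkov et al. (2017) bounded the grid error by a multiple of $n^{-H}\sqrt{\log n}$. Bisewski and Jasnovidov (2021) obtained a bound without the logarithm for the related Pickands constants when $H<1/2$. Mönch (2026) studied the rough case near its maximum by way of grid maximizers.
- Piterbarg (2004) compared discrete and continuous maxima of stationary processes on growing intervals.

The general theory of Gaussian suprema does not settle the question. It determines an expected maximum up to a constant factor, while the error is a small difference of two expected maxima. We work instead with the density of ties for the largest grid value. This density bounds the error of every algorithm from below. A rearrangement of the driving white noise shows that it also bounds the gain from refining the grid.

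Section 2 fixes notation. Section 3 proves the comparison, and Section 4 derives the convergence rates.

## 2 BACKGROUND

We represent the circle by $[-1/2,1/2]$ with arithmetic modulo 1. Let
$$f(t)=\sum_{j\ge1}\sqrt{p_j}\,(\xi_j\cos2\pi jt+\xi_j'\sin2\pi jt), \tag{1}$$
where the $\xi_j,\xi_j'$ are independent standard normal variables. We call $p$ the *spectrum* and assume that $f$ has continuous paths. A constant term would not affect any error.

A passive algorithm chooses sites $t_1,\dots,t_n$, possibly at random, independently of $f$. Its error is
$$\Delta_n=f^*-\max_i f(t_i),\qquad f^*=\max_t f(t).$$
Let $e_n$ be the infimum of $E\Delta_n$ over all passive algorithms. Deterministic sites suffice for this infimum. The uniform grid algorithm uses $G_n=\{0,1/n,\dots,(n-1)/n\}$ and has error $\Delta_n^G$. We abbreviate $g_n=E\Delta_n^G$. The random algorithm uses independent uniform sites and has error $\Delta_n^R$.

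We write $x\lesssim y$ if $x\le Cy$ with an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$. Put
$$c_j(t)=1-\cos2\pi jt,\qquad k_j(t)=\min(1,j^2t^2),\qquad s(\rho)^2=\sum_jp_jk_j(\rho)^2 .$$
Then $c_j\le20k_j$. For nonnegative sequences write $\|q\|=\sum q_j$ and $\langle b,q\rangle=\sum b_jq_j$. Let $p\wedge p_J$ be the sequence $\min(p_j,p_J)$. If $p$ is nonincreasing, the terms with $j\ge J/2$ show that
$$\|p\wedge p_J\|\lesssim s(\rho)^2\qquad (J\ge1/\rho). \tag{2}$$

If $0\le q\le p$, we may write $f=u+v$, where $u$ and $v$ are independent continuous processes with spectra $p-q$ and $q$. Let $F_N(q)$ be the expected maximum on $G_N$ for spectrum $q$, and $F_\infty(q)$ the expected maximum on the circle. Set
$$D_N(q)=F_N(p)-F_N(p-q).$$
If $N$ divides $N'$, or $N'=\infty$, then $F_{N'}(p-q)\ge F_N(p-q)$. Hence
$$D_{N'}(q)\le D_N(q)+F_{N'}(p)-F_N(p). \tag{3}$$

We use two published results on log-concavity.

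**(P)** Marginals of log-concave functions are log-concave (Prékopa 1973).

**(H)** Let $Z$ be a centered Gaussian vector, and let $Q$ be a probability with a log-concave density relative to the law of $Z$. Then $E_Q\Phi(Z-E_QZ)\le E\Phi(Z)$ for every convex $\Phi$ (Hargé 2004). In particular, passing to $Q$ does not increase the variance of a linear functional (Brascamp and Lieb 1976).

## 3 PROBABILITIES WITH DECREASING SPECTRUM

**Theorem 1** *There is an absolute constant $C$ such that, for every continuous process (1) with $p_1\ge p_2\ge\cdots$ and every $n\ge1$,*
$$e_n\le E\Delta_n^G\le C\,e_n .$$

The constant cannot be 1, and a decreasing covariance function is no substitute for a decreasing spectrum.

**Example 1** Let $p_1=p_2=1$ and let the other $p_j$ vanish. The expected maximum at two sites a distance $t$ apart is proportional to $(c_1(t)+c_2(t))^{1/2}$. This is $\sqrt2$ for $t=1/2$ and $\sqrt3$ for $t=1/3$. □

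**Example 2** Let $n=k^4$ with $k\ge2$. Let $p_1=1$ and $p_n=n^{-2}$, with the other $p_j$ zero. Since $|\sin nx|\le n|\sin x|$, the covariance decreases on $[0,1/2]$.

The second wave is constant on $G_n$ and contributes nothing to $F_n(p)$. It has a crest within $1/(2n)$ of the crest of the first wave, so $g_n\gtrsim1/n$. Now use the $n$ sites $a/k^3+b/(nk)$, with $0\le a<k^3$ and $0\le b<k$. Choosing $b$ for the second wave and then $a$ for the first gives $e_n\lesssim n^{-1}k^{-2}+k^{-6}$. Thus $g_n/e_n\gtrsim\sqrt n$. □

In the proof we assume that every $p_j$ is positive. The general case follows by adding $\delta j^{-2}$ to $p_j$ and letting $\delta\to0$, since this changes all mean errors by $O(\sqrt\delta)$.

### 3.1 The Process Seen from Its Largest Grid Value

Fix $N\ge2$. Let $M$ be the maximum of $f$ on $G_N$ and $X$ its location, which is almost surely unique and is uniform on $G_N$. Write $P_0$ and $E_0$ for conditioning on $X=0$. Put $Y(t)=f(0)-f(t)$ and
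$$H(y)=P\big(Y(t)\ge y_t\ \text{ for all }t\in G_N\setminus\{0\}\big).$$
The Gaussian vector here is nondegenerate, so $H$ is smooth and positive. It is log-concave by (P), and $H(0)=1/N$. Define
$$w(t)=-\frac{\partial\log H}{\partial y_t}(0),\qquad \lambda=\lambda_N=\sum_tw(t),\qquad b_j=\sum_tw(t)c_j(t).$$
The number $w(t)=w(-t)\ge0$ is the density of a tie for the maximum at offset $t$. We write $w(I)=\sum_{t\in I}w(t)$. Note that $b_j\le2\lambda$. The first two lemmas do not use monotonicity of $p$.

**Lemma 1**

*(a) Let $a\ge0$ be a nonzero function on $G_N\setminus\{0\}$, and let $\Gamma_a=\min\{Y(t)/a(t):a(t)>0\}$. For $y\ge0$, the function $P_0(\Gamma_a>y)$ is log-concave and at most $\exp(-y\sum_t w(t)a(t))$.*

*(b) For $y\ge0$, $P(f(0)\ge M-y)\le e^{\lambda y}/N$.*

*(c) If $\ell$ is centered and jointly Gaussian with $f$, then $E_0\ell=\sum_tw(t)\operatorname{Cov}(\ell,Y(t))$. In particular, a component $v$ of $f$ with spectrum $q$ satisfies $E_0v(t)=\sum_jq_jb_j\cos2\pi jt$.*

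**Proof:** The concave function $\log H$ lies below its tangent at 0. This gives (a) and (b), because the two probabilities are $NH(ya)$ and $H(-y,\dots,-y)$.

Let $\gamma_t=\operatorname{Cov}(\ell,Y(t))$. A Gaussian change of mean gives
$$E\big[e^{\theta\ell-\theta^2E\ell^2/2};X=0\big]=H(-\theta\gamma).$$
Differentiation at $\theta=0$ gives the first part of (c). The second part uses the symmetry of $w$. □

In particular, the mean drop from the grid maximum is
$$m(t)=E_0Y(t)=\sum_jp_jb_jc_j(t)$$
for every $t$ on the circle.

**Lemma 2** *If $0\le q\le p$, then $\tfrac12\langle b,q\rangle\le D_N(q)\le\langle b,q\rangle$.*

**Proof:** Write $f=u+v$ as in Section 2. By stationarity and Lemma 1(c), $Ev(X)=\langle b,q\rangle$. The upper bound follows from $\max_{G_N}u\ge f(X)-v(X)$.

For the lower bound we show that $\theta\mapsto F_N(p-q+\theta q)$ is concave. We use the smoothing of Chatterjee (2005). For $\beta,z>0$ put
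$$A(z)=\beta^{-1}E\log\sum_{t\in G_N}e^{\beta(u(t)+zv(t))},$$
and let $\omega_t$ be the summand with index $t$ divided by the sum. Differentiation and Gaussian integration by parts give
$$A''(z)=\frac\beta2\sum_{t,x}E\big[\omega_t\omega_x(v(t)-v(x))^2\big],$$
$$\frac{A'(z)}z=\frac\beta2\sum_{t,x}E[\omega_t\omega_x]\,E(v(t)-v(x))^2 .$$

The weight $\omega_t\omega_x$ is log-concave in $(u,v)$. The reflection of the circle that exchanges $t$ and $x$ preserves this weight and the law of $(u,v)$. Thus $v(t)-v(x)$ has mean zero under the weighted law, and (H) gives $A''(z)\le A'(z)/z$. This says that $A(\sqrt\theta)$ is concave.

Concavity persists as $\beta\to\infty$. The limit has derivative $\frac12Ev(X)$ at $\theta=1$, and its increase over $[0,1]$ is at least this derivative. □

**Lemma 3** *If $q$ is nonnegative, nonincreasing and summable, then for $|x|,|t|\le1/2$,*
$$\sum_jq_jc_j(t)\asymp\sum_jq_jk_j(t),\qquad \sum_jq_jc_j(x)c_j(t)\asymp\sum_jq_jk_j(x)k_j(t).$$

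**Proof:** The upper bounds are clear, and we may assume $x,t\ne0$. Since $q$ is a positive combination of indicators of sets $\{1,\dots,J\}$, it suffices to prove
$$\sum_{j\le J}c_j(t)\gtrsim Jk_J(t),\qquad \sum_{j\le J}c_j(x)c_j(t)\gtrsim Jk_J(x)k_J(t). \tag{4}$$
Let
$$S(t)=\sum_{j\le J}\cos2\pi jt=\frac{\sin(2J+1)\pi t}{2\sin\pi t}-\frac12 .$$
Then $|S(t)|\le1/(2|t|)$. Also $S\ge-J/2-3/4$, because the fraction is negative only when $|t|\ge1/(2J+1)$.

If $J|t|>8$, the first bound in (4) follows at once. If $J|t|\le8$, it follows from $c_j(t)\ge8j^2t^2$. This inequality holds for $j\le\min(J,\lfloor1/(2|t|)\rfloor)$, a range of length at least $J/32$.

If both $J|x|$ and $J|t|$ exceed 8, the second sum in (4) equals
$$J-S(x)-S(t)+\tfrac12\big(S(x+t)+S(x-t)\big)\ge J/4 .$$
Otherwise suppose that $J|x|\le8$. Then $c_j(x)\ge8j^2x^2$ for $j\le J'$, where $J/32\le J'\le J$. Apply the first bound with $J'$, and recall that $c_j(t)\le20k_{J'}(t)$ in this range. It follows that $c_j(t)\gtrsim k_J(t)$ for a fixed proportion of these indices. The sum of $j^2$ over those indices is $\gtrsim J^3$, which proves (4). □

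Define
$$B_j=\sum_tw(t)k_j(t),\qquad \bar m(\rho)=\sum_jp_jB_jk_j(\rho),\qquad \mu_N=\bar m(1/N).$$
For $q$ as in Lemma 3 we obtain
$$\sum_jq_jb_jc_j(t)\asymp\sum_jq_jB_jk_j(t). \tag{5}$$
In particular $m(t)\asymp\bar m(|t|)$. The function $\bar m$ is nondecreasing.

Next we show that ties are scarce wherever the mean drop exceeds the fluctuations around a straight line. Let $f_\rho$ be the part of (1) with $j\le1/\rho$, and put $Z_\rho(t)=Y(t)+tf_\rho'(0)$.

**Lemma 4** *Let $I\subset[-1/2,1/2]$ be a symmetric set of nonzero grid points, and let $a$ be even with $0<a\le m$ on $I$. Suppose that, for some $\rho$,*
$$E\max_{t\in I}|Z_\rho(t)|/a(t)\le1/64 .$$
*Then $\sum_{t\in I}w(t)a(t)\lesssim1$.*

**Proof:** Let $A=-f_\rho'(0)$. Under $P_0$ its law is symmetric, by reflection, and log-concave, by (P). Write
$$Y(t)=m(t)+tA+R(t),$$
so that $R=Z_\rho-E_0Z_\rho$. By (H) and Markov's inequality, the event $\mathcal E=\{|R|\le a/4\text{ on }I\}$ has $P_0$-probability at least $15/16$.

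Let $\theta=\min_I m(t)/|t|$, attained at $\pm t_0$. On $\mathcal E$, the inequalities $Y(\pm t_0)\ge0$ force $|A|\le2\theta$. A symmetric log-concave law is unimodal, so
$$P_0(|A|\le\theta/2)\ge\tfrac14P_0(|A|\le2\theta)\ge15/64 .$$
Hence $\mathcal E\cap\{|A|\le\theta/2\}$ has probability at least $11/64$. On this event $Y\ge a/4$ throughout $I$. Lemma 1(a) completes the proof. □

**Lemma 5** *There is an integer $i\ge0$ such that $\rho=2^i/N$ is at most $1/2$ and*
$$w(\{|t|\ge\rho\})\ge\lambda/2,\qquad \lambda\bar m(\rho)\lesssim(i+1)^2,\qquad \lambda s(\rho)\lesssim i+1 .$$

**Proof:** Let $\rho_0$ be a median of $|t|$ under $w/\lambda$. The sets $I_i=\{t\in G_N:2^i\le N|t|<2^{i+1}\}$ with $2^i/N\le\rho_0$ have total weight at least $\lambda/2$. One of them therefore satisfies $w(I_i)\ge\lambda/(4(i+1)^2)$. Fix this $i$. The first assertion holds, and it gives
$$B_j\ge\tfrac12\lambda k_j(\rho),\qquad \bar m(\rho)\ge\tfrac12\lambda s(\rho)^2. \tag{6}$$

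Taylor's formula, applied to each frequency, gives $EZ_\rho(t)^2\lesssim s(\rho)^2$ for $|t|\le2\rho$. Since $I_i$ has at most $2^{i+1}$ points,
$$E\max_{I_i}|Z_\rho|\lesssim s(\rho)\sqrt{i+1}.$$
Use Lemma 4 with $a$ equal to a small absolute multiple of $\bar m(\rho)$. Either $\bar m(\rho)\lesssim s(\rho)\sqrt{i+1}$, or $\bar m(\rho)w(I_i)\lesssim1$. In both cases the remaining assertions follow from (6) and the choice of $i$. □

### 3.2 Uniform Grid Algorithm

The next lemma excludes the effect seen in Example 2.

**Lemma 6** *If $N$ is even, then $g_{N/2}-g_N\lesssim1/\lambda_N$.*

**Proof:** Put $h=1/N$, and call the grid point $kh$ even or odd with $k$. Let $\Gamma$ be the absolute difference between the maxima over the even and the odd points. Then $g_{N/2}-g_N=\frac12E\Gamma$, and $\Gamma$ has the law of $\min_{t\text{ odd}}Y(t)$ under $P_0$.

Take $i$ and $\rho$ from Lemma 5. We have
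$$E\Gamma\le m(h)\lesssim\bar m(\rho)\lesssim(i+1)^2/\lambda .$$
We may therefore assume that $i$ exceeds a large absolute constant. Put $y=2/\lambda$. By the log-concavity in Lemma 1(a), it is enough to prove
$$P(\Gamma\le3y)\ge1/5. \tag{7}$$
We construct a copy of $f$ in which distant peaks change parity independently.

*Step 1: the rearrangement.* Put $s=s(\rho)$, $\eta=2^{-i/3}$ and $J=\lceil\eta^{-2}/\rho\rceil$. Then $h/\rho=\eta^3$ and $Jh\lesssim\eta$. Write $f=u+v$, where $v$ has spectrum $q=p\wedge p_J$. The process $u$ has only frequencies below $J$. By (2),
$$\|q\|\lesssim s^2,\qquad p_J/\rho\lesssim\eta^2s^2. \tag{8}$$
Represent $v$ through a white noise $W$ on the circle, independent of $u$:
$$v(t)=\int\phi(t-x)\,W(dx),\qquad \phi(x)=\sum_j\sqrt{2q_j}\cos2\pi jx .$$
Since $q$ is nonincreasing, summation by parts gives $|\phi(x)|\lesssim\sqrt{p_J}/|x|$.

Cut the circle into $\lceil1/\rho\rceil$ equal half-open arcs, starting at a uniform point. Give each arc an independent fair bit. These choices are independent of $u$ and $W$. Let $\tau$ be the map that rotates each arc cyclically within itself by $h$ if its bit is 1, and fixes it otherwise. Define
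$$\tilde v(t)=\int\phi(t-\tau(x))\,W(dx),\qquad \tilde f=u+\tilde v .$$
Since $\tau$ preserves Lebesgue measure, $\tilde f$ has the law of $f$.

For $t\in G_N$, let $\tilde t=t+h$ if the bit of the arc containing $t$ is 1, and $\tilde t=t$ otherwise. Put $r(t)=\tilde f(\tilde t)-f(t)$ and $\mathcal B_t=\{f(t)\ge M-y\}$. We claim that
$$E\sum_{t\in G_N}|r(t)|\,1_{\mathcal B_t}\lesssim\eta(i+1)^2/\lambda. \tag{9}$$

*Step 2: proof of (9).* Fix the arcs and bits. The event $\mathcal B_t$ is convex and contains $\{X=t\}$. By Lemma 1(b), $P(\mathcal B_t)\le e^2/N$.

Let $\ell$ be a centered Gaussian functional of $(u,W)$, with standard deviation $\operatorname{sd}(\ell)$. Its variance given $\mathcal B_t$ is at most $\operatorname{sd}(\ell)^2$, by (H). Since $P(X=t\mid\mathcal B_t)\ge e^{-2}$, its means given $\mathcal B_t$ and given $X=t$ differ by at most $e\operatorname{sd}(\ell)$. Therefore
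$$E(|\ell|\mid\mathcal B_t)\lesssim|E(\ell\mid X=t)|+\operatorname{sd}(\ell). \tag{10}$$

First take $\ell=\tilde v(\tilde t)-v(t)$, which is independent of $u$. Lemma 1(c) and (8) bound its mean given $X=t$ by a constant times $\lambda s\operatorname{sd}(\ell)$.

Let $d$ be the distance from $t$ to the nearer end of its arc. The two integrands defining $\ell$ agree for $|x-t|<d-h$. On the complement, each has the $L^2$ norm of $\phi$ restricted to $\{|x|\ge d-h\}$. Hence $\operatorname{sd}(\ell)\lesssim\sqrt{p_J/d}$ when $d\ge2h$, and $\operatorname{sd}(\ell)\lesssim s$ always. The distance $d$ is uniform on an interval $[0,d_0]$ with $d_0\asymp\rho$. By (8), the average of $\operatorname{sd}(\ell)$ over the arcs is $\lesssim\eta s$. The averaged right side of (10) is thus $\lesssim(1+\lambda s)\eta s$.

It remains to treat $u(t+h)-u(t)$. Write it as
$$\eta^3\big(f(t+\rho)-f(t)\big)+\ell' .$$
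For $j\le J$,
$$\big|e^{2\pi\mathrm ijh}-1-(h/\rho)(e^{2\pi\mathrm ij\rho}-1)\big|\lesssim\eta\,k_j(\rho).$$
Together with (8), this gives $\operatorname{sd}(\ell')\lesssim\eta s$. Also $c_j(h)\lesssim\eta^2k_j(\rho)$ for $j\le J$, so Lemma 1(c) gives $|E(\ell'\mid X=t)|\lesssim\eta\bar m(\rho)$.

On $\mathcal B_t$, both differences $f(t)-f(t\pm\rho)$ are at least $-y$. Consequently
$$|f(t+\rho)-f(t)|\le2f(t)-f(t+\rho)-f(t-\rho)+3y .$$
The second difference on the right has standard deviation $\lesssim s$, and mean $2m(\rho)$ given $X=t$. Two applications of (10) yield
$$E\big(|u(t+h)-u(t)|\ \big|\ \mathcal B_t\big)\lesssim\eta(\bar m(\rho)+s+y).$$
Summing over $t$ and using Lemma 5 proves (9).

*Step 3: proof of (7).* For large $i$, the left side of (9) is at most $y/20$. Let $\tilde M$ be the maximum of $\tilde f$ on $G_N$. Since $E\tilde M=EM$ and $\tilde M\ge M-|r(X)|$,
$$E(\tilde M-M)^+=E(M-\tilde M)^+\le y/20 .$$
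Outside an event of probability $1/10$, we therefore have $\tilde M\le M+y$, and $|r(t)|\le y$ for every grid point with $f(t)\ge M-y$.

By Lemmas 1(a) and 5, with probability at least $1-e^{-1}$ there are two such points at distance at least $\rho$. They lie in different arcs. Their bits are independent of $f$, so their images under $t\mapsto\tilde t$ have opposite parity with conditional probability $1/2$.

Thus, with probability at least $(1-e^{-1})/2-1/10>1/5$, the process $\tilde f$ has an even and an odd value within $3y$ of $\tilde M$. This is (7). □

### 3.3 Arbitrary Passive Algorithms

**Lemma 7** *If $N\ge2n$, then $e_n\gtrsim\log(N/n)/\lambda_N$. If $N$ is also even, then $g_{N/2}-g_N\lesssim e_n$.*

**Proof:** For any $n$ sites, stationarity and Lemma 1(b) give
$$P(\Delta_n\le y)\le nP(f(0)\ge f^*-y)\le ne^{\lambda_Ny}/N .$$
At $y=\log(N/n)/(2\lambda_N)$ the right side is at most $2^{-1/2}$. This proves the first assertion, and Lemma 6 gives the second. □

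A bounded number of refinements thus gains only $O(e_n)$. To control all refinements together, we distinguish large and small values of $\mu_N$.

**Lemma 8** *There is an absolute constant $K\ge1$ with the following property. Let $N=2^Rn$ with $R\ge1$, and let $d=g_n-g_N$. If $\mu_N\ge Kd$, then $d\lesssim e_n$.*

**Proof:** Take $i$ and $\rho$ from Lemma 5 for $G_N$. Put $J=\lceil1/\rho\rceil$ and $\tilde p=p\wedge p_J$. Split $\mu_N=\mu'+\mu''$, where
$$\mu'=\sum_j(p_j-\tilde p_j)B_jk_j(1/N),\qquad \mu''=\sum_j\tilde p_jB_jk_j(1/N).$$
Only indices $j<1/\rho$ occur in $\mu'$. Hence
$$\mu'\le4^{-i}\bar m(\rho)\lesssim1/\lambda_N\lesssim e_n .$$
We are done if $\mu'\ge\mu_N/2$, so assume $\mu''\ge Kd/2$.

Let $q_j=\tilde p_jc_j(1/N)/2$, so that $q\le p$. By (5), $\langle b,q\rangle\gtrsim\mu''$. For $K$ large this gives $\langle b,q\rangle\ge4d$. By (6), $B_j\ge\lambda_N/8$ for $j\ge J/2$. Since $\tilde p$ is constant up to $J$ and $k_j$ is nondecreasing in $j$,
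$$\langle b,q\rangle\gtrsim\mu''\gtrsim\lambda_N\sum_j\tilde p_jk_j(1/N)\gtrsim\lambda_N\|q\| .$$

Now let $L=2^rn$ with $1\le r\le R$. Lemma 2 on both grids, together with (3), gives
$$\langle b,q\rangle\le2D_N(q)\le2D_L(q)+2d\le4\lambda_L\|q\|+\tfrac12\langle b,q\rangle .$$
Therefore $\lambda_N\lesssim\lambda_L$ for every such $L$. By Lemmas 6 and 7,
$$d\lesssim\sum_{r=1}^R\frac1{\lambda_{2^rn}}\lesssim\frac R{\lambda_N}\lesssim e_n. \qquad\square$$

**Lemma 9** *If $N\ge2n$, then $g_N\lesssim e_n+\mu_N$.*

**Proof:** Let $q=\frac12(p\wedge p_N)$, and write $f=u+v$ with $v$ of spectrum $q$. Let $\lambda'$ and $b'$ be the quantities of Section 3.1 for $u$ on $G_N$.

The sequence $q$ is nonincreasing and constant up to $N$. Lemma 3 therefore gives $\sum_jq_jc_j(t)\gtrsim\|q\|$ at every nonzero grid point. Using Lemma 2 for $u$ and then for $f$,
$$\lambda'\|q\|\lesssim\langle b',q\rangle\le2\big(F_N(p-q)-F_N(p-2q)\big)\le2D_N(2q)\le8\lambda_N\|q\|\lesssim\mu_N. \tag{11}$$
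The last step follows from (2) and $\mu_N\ge\lambda_Ns(1/N)^2$.

Put $\beta=2\lambda'$, and let $u^*$ be the maximum of $u$. By Lemma 1(b),
$$Ee^{\beta(u(0)-u^*)}\le\int_0^\infty\beta e^{-\beta y}\,\frac{e^{\lambda'y}}N\,dy=\frac2N .$$
For any $n$ sites, it follows that
$$E\exp\Big(\beta\big(\max_if(t_i)-u^*\big)\Big)\le\frac{2n}N\,e^{\beta^2\|q\|/2}.$$
Jensen's inequality gives $E\max_if(t_i)\le F_\infty(p-q)+\lambda'\|q\|$. With (11), we obtain
$$D_\infty(q)\lesssim e_n+\mu_N. \tag{12}$$
For $\hat q_j=p_jk_j(1/N)$, Lemma 2 and (3) give
$$D_\infty(\hat q)\lesssim\mu_N+g_N. \tag{13}$$

Let $N'=2^lN$, let $L$ be a multiple of $N'$, and let $b''$ be the sequence $b$ for $f$ on $G_L$. Move the maximizer on $G_L$ to the nearest point of $G_{N'}$. By Lemmas 1(c) and 2,
$$F_L(p)-F_{N'}(p)\lesssim\sum_jp_jb_j''k_j(1/N')\le2\langle b'',q\rangle+4^{-l}\langle b'',\hat q\rangle\lesssim D_L(q)+4^{-l}D_L(\hat q).$$
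Letting $L\to\infty$ and using (12) and (13),
$$g_{N'}\lesssim e_n+\mu_N+4^{-l}g_N .$$
Lemma 7 gives $g_N-g_{N'}\lesssim l\,e_n$. Taking $l$ to be a large absolute constant completes the proof. □

**Proof of Theorem 1:** We may assume $g_n>0$. Let $\delta\in(0,1/2)$ be an absolute constant, chosen below. Since $g_N\to0$, there is a least $R\ge0$ with
$$g_n-g_{2^{R+1}n}\ge\delta g_n .$$
Put $N=2^Rn$ and $d=g_n-g_N$. Then $d<\delta g_n$, and Lemma 7 gives $\delta g_n\le d+C_1e_n$ with an absolute $C_1$.

If $R=0$, then $d=0$. If $R\ge1$ and $\mu_N\ge Kd$, then $d\lesssim e_n$ by Lemma 8. In both cases $g_n\lesssim e_n/\delta$.

In the remaining case $R\ge1$ and $\mu_N<K\delta g_n$. Lemma 9 then gives an absolute $C_2$ with
$$g_n/2\le g_N\le C_2(e_n+K\delta g_n).$$
Choose $\delta\le1/(4C_2K)$. □

## 4 PROBABILITIES WITH POLYNOMIALLY DECAYING SPECTRUM

We now determine the minimal error under a decay condition. In this section, implied constants may depend on the parameters $A$ and $\varepsilon$ below, and on nothing else.

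**Theorem 2** *Let $p$ be nonincreasing. Suppose that, for some $A\ge1$ and $\varepsilon>0$,*
$$p_l\le A(j/l)^{1+\varepsilon}p_j\qquad\text{whenever }j\le l. \tag{14}$$
*Then, for every $n\ge1$,*
$$e_n\asymp E\Delta_n^G\asymp E\Delta_n^R\asymp\Big(n^{-4}\sum_{j\le n}j^4p_j+\sum_{j>n}p_j\Big)^{1/2}.$$

The right side is $s(1/n)$. For $n\ge2$, Lemma 3 shows that it is comparable to the standard deviation of $f(1/n)-2f(0)+f(-1/n)$.

**Proof:** Adding $\delta j^{-1-\varepsilon}$ to $p_j$ preserves the hypotheses, so we may again assume that all $p_j$ are positive.

For $0<\theta,\rho\le1$, put $J=\lceil1/\rho\rceil$ and split the sum defining $s(\theta\rho)^2$ at $J\theta^{-1/2}$. The lower part is $\lesssim\theta^2s(\rho)^2$. By (14) and (2), the upper part is $\lesssim\theta^{\varepsilon/2}Jp_J\lesssim\theta^{\varepsilon/2}s(\rho)^2$. Thus
$$s(\theta\rho)\lesssim\theta^\alpha s(\rho),\qquad \alpha=\min(1,\varepsilon/4). \tag{15}$$
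The function $\kappa(\rho)=s(\rho)/\rho^2$ is continuous and nonincreasing, and $\kappa(\rho)\le4\kappa(2\rho)$.

*Step 1: fluctuations.* We show that, for $\rho\le1/2$,
$$E\sup_{\rho\le|t|\le1/2}|Z_\rho(t)|/t^2\lesssim\kappa(\rho). \tag{16}$$
By Taylor's formula, the contribution of $f_\rho$ is bounded by the Hardy–Littlewood maximal function of $f_\rho''$ at 0. The $L^2$ maximal inequality on the circle and stationarity bound its mean by a constant times $(\sum_{j\le1/\rho}j^4p_j)^{1/2}\le\kappa(\rho)$.

The frequencies in $(2^i/\rho,2^{i+1}/\rho]$ have total variance at most $s(2^{-i}\rho)^2$. By the entropy bound of Dudley (1967), their sum has expected absolute maximum $\lesssim\sqrt{i+1}\,s(2^{-i}\rho)$ on any interval of length $\rho$. By (15), the corresponding maximum of $|f-f_\rho|$ has mean $\lesssim s(\rho)$. Summing over the ranges $l\rho\le|t|\le(l+1)\rho$, with weights $(l\rho)^{-2}$, proves (16).

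*Step 2: ties.* Fix $N\ge2$. Suppose that $\rho_1\le\rho_0\le1$ and $\kappa(\rho_1)\le4\kappa(\rho_0)$. Let $I$ be the set of grid points with $\rho_1\le|t|\le\rho_0$, and let $V=\sum_Iw(t)t^2$. We claim that
$$V\lesssim1/\kappa(\rho_0). \tag{17}$$
We may assume $V>0$. On $I$ we have $k_j(t)\ge(t/\rho_0)^2k_j(\rho_0)$. Hence $B_j\ge V\rho_0^{-2}k_j(\rho_0)$, and
$$m(t)\gtrsim V\kappa(\rho_0)^2t^2\qquad(t\in I).$$
Use Lemma 4 with $\rho=\rho_1$ and with $a(t)$ a small multiple of this lower bound. If its hypothesis fails, (16) gives $V\kappa(\rho_0)\lesssim1$. If the hypothesis holds, the lemma gives $V^2\kappa(\rho_0)^2\lesssim1$. This proves (17).

Let $\rho=1/j$. Divide $\{0<|t|\le\rho\}$ at the points where $\kappa$ reaches $4\kappa(\rho),16\kappa(\rho),\dots$. Summing (17) gives
$$\sum_{|t|\le\rho}w(t)t^2/\rho^2\lesssim1/s(\rho).$$
By (17) and (15), the range $2^l\rho\le|t|\le2^{l+1}\rho$ has weight $\lesssim2^{-\alpha l}/s(\rho)$. Therefore, uniformly in $N$,
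$$B_j\lesssim1/s(1/j)\qquad(j\ge1). \tag{18}$$

*Step 3: the errors.* On $G_N$ we have $B_N=\lambda_N$. Lemma 7 with $N=2n$ and (18) give
$$e_n\gtrsim s(1/(2n))\ge s(1/n)/4 .$$

For the upper bound, put $U_j=\sum_{l\le j}l^4p_l$ and $T_j=\sum_{l\ge j}p_l$. Then $s(1/j)$ is at least $j^{-2}\sqrt{U_j}$ and at least $\sqrt{T_j}$. By (18),
$$\bar m(1/n)\lesssim n^{-2}\sum_{j\le n}\frac{j^4p_j}{\sqrt{U_j}}+\sum_{j>n}\frac{p_j}{\sqrt{T_j}}\le2n^{-2}\sqrt{U_n}+2\sqrt{T_{n+1}}\lesssim s(1/n).$$

For either of the two algorithms, let $\zeta$ be the distance from $X$ to the nearest site. Conditioning on $X$ and the sites gives
$$E\big(M-\max_if(t_i)\big)\le E\,m(\zeta)\lesssim\bar m(1/n)\,E\max(1,n^2\zeta^2).$$
For the grid, $\zeta\le1/n$. For the random algorithm, $P(\zeta>x)\le e^{-2nx}$. In both cases the last expectation is bounded. Letting $N\to\infty$ completes the proof. □

**Example 3** The periodic Matérn spectrum $p_j=(a^2+j^2)^{-\nu-1/2}$, with $\nu>0$, satisfies (14). The three errors in Theorem 2 have order
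$$n^{-\nu}\quad(\nu<2),\qquad n^{-2}\sqrt{\log n}\quad(\nu=2),\qquad n^{-2}\quad(\nu>2).$$
The constants in these rates depend on $a$ and $\nu$. By Theorem 1, the ratio $E\Delta_n^G/e_n$ is bounded independently of both. □

## 5 CONCLUSIONS

For a continuous stationary Gaussian process on the circle with nonincreasing spectrum, knowledge of the spectrum can improve on the uniform grid by at most a fixed factor. The grid is therefore a valid passive benchmark for adaptive methods throughout this class, at every sample size. Example 2 shows that the same statement fails if only the covariance is assumed to decrease.

Under the decay condition (14), one formula joins the orders $n^{-1/2}$ and $n^{-2}$ that Calvin (1994) found for Brownian and for locally quadratic functions. We have not determined the best constant in Theorem 1, and the proof gives a large one. Nor have we found an explicit formula for the error without (14).
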